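# How many trials does it take to learn from confounded treatment searches?

Claude

*Autonomous unpublished manuscript*

## Abstract

Records of past treatment searches could shorten future ones, but physicians react both to earlier outcomes and to traits that were never recorded. We determine, up to an additive term, how long such records must be for exact identification. We assume finitely many outcome levels, stationary potential outcomes that are independent given a time-invariant hidden variable, bounded overlap, and unconfounded stopping. The hidden variable may be continuous. The response probabilities and the logging policy are unknown.

Every set $S$ of treatments has a linear-algebraic depth $\ell(S)$. If response probabilities are bounded away from zero, fewer than $\ell(S)$ trials per patient never identify the joint law of the potential outcomes in $S$. Conversely, $\ell(S)+L+1$ trials identify it among all models in which $L$ trials predict polynomials of degree $\ell(S)+1$ in the response probabilities to a fixed relative accuracy. This requires the number $k$ of treatments to be large relative to $L$ and the overlap parameter. For separated latent types and regular factor models, $L$ is independent of $k$ under every logging policy with overlap. The proof rests on a maximum principle that turns rough prediction into exact identification. For well-conditioned latent types, polynomially many short records suffice to learn a near-optimal search policy whose stopping constraint holds approximately.

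## 1 Introduction

A patient with a chronic condition may go through several drugs before one of them works. Each step is chosen by a physician who has seen the earlier responses and who knows things about the patient that the record omits. An algorithm that learns from these records must therefore handle feedback and unmeasured confounding together.

Håkansson et al. (2020) posed the problem of learning, from such records, a policy that finds a near-optimal treatment in as few trials as possible. Their identification results assume that a search can be observed continuing through all $k$ treatments. When a hidden confounder is present, they obtain a bound on the stopping criterion that is inflated by a sensitivity parameter. This leaves open whether the confounding can be removed exactly, and how many trials per patient that would take.

We answer both questions in their causal graph, under overlap and a weak condition on how much early trials reveal about the patient. The answer has three parts:

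(i) The response probabilities define a depth $\ell(S)$. Provided they are bounded away from zero, records shorter than this fail to identify the outcomes of $S$, even if those probabilities are known.

(ii) Not knowing the response probabilities costs only an additive number of trials, provided there are sufficiently many treatments. For separated latent types this number is logarithmic in the overlap parameter, and the logarithm is necessary.

(iii) For well-conditioned latent types, the joint law of all $k$ potential outcomes can be estimated at rate $n^{-1/2}$ from $n$ short records. The rate is uniform over logging policies with overlap.

Part (ii) is the main result. A fixed number of trials leaves a fixed amount of uncertainty about each patient, so one would expect a bias that no amount of data removes. We show that this uncertainty can only produce an error *proportional to the discrepancy between two candidate models*. Once the constant of proportionality is below one, the discrepancy must be zero.

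Binary outcomes with success probabilities affine in hidden continuous factors give a sharp illustration (Corollary 1). With one factor and mild regularity, a number of trials independent of $k$ removes confounding exactly. With two or more factors and pairwise non-parallel loadings, even $k-1$ trials do not identify the success rate of any treatment.

## 2 Related work

Our setting is a nonlinear panel model with heterogeneous feedback. Linear and multiplicative versions can be handled by differencing (Arellano and Bond, 1991; Chamberlain, 2022). Bonhomme, Dano and Graham (2023) showed that common binary choice models, including the logit, are not identified at any horizon.

The closest work is Bonhomme, Dano and Graham (2025), who characterize all moment conditions that are robust to feedback and heterogeneity. Our invariant statistics are a version of their moment functions for non-repeating treatments, and our Theorem 1 is a dual form of that idea. As they point out, such moments can exist without identifying the target. Our Theorem 2 supplies global identification, with no parametric form for the response probabilities.

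Other results restrict the dynamics or the noise. Kasahara and Shimotsu (2009) and Hu and Shum (2012) use Markov structure. Bonhomme, Lamadon and Manresa (2019) limit how past outcomes affect switching. Bunting, Diegert and Maurel (2024) allow dependence on the whole history, and use Gaussian shocks when choices depend on hidden traits. We allow dependence on the whole history, with discrete outcomes.

Mixture methods rely on conditionally independent views of the hidden variable (Allman et al., 2009; Saha et al., 2026). Successive trials are not such views, because each outcome affects the next choice. Proximal methods use designated proxies and completeness conditions (Miao et al., 2018). A finite history cannot be complete for a continuous confounder. We derive the uniqueness that we need from overlap, by perturbing the classical maximum principle for Markov chains.

## 3 Learning to search from confounded records

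Let $\mathcal A=\{1,\dots,k\}$ be the treatments. Each potential outcome $Y(a)$ lies in a set $\mathcal Y\subset\mathbb R$ of size $d$, and we write $Y(S)=(Y(a))_{a\in S}$. Observed covariates are conditioned on throughout. A history $h$ is a sequence of treatment–outcome pairs.

A search policy for a new patient sees only the history. The problem of Håkansson et al. is to minimize the expected number of trials, subject to stopping only at histories where

$$
\rho(h):=\Pr\Big[\max_{a\notin h}Y(a)>\max_{(a,y)\in h}y+\epsilon\ \Big|\ Y(a)=y\text{ for all }(a,y)\in h\Big]\le\delta. \tag{1}
$$

Both the objective and the constraint are determined by the law of $Y(\mathcal A)$.

Historical searches are generated by a *model* $(\mu,M,\pi)$. A hidden variable $W\sim\mu$ takes values in an arbitrary measurable space. It collects the confounder and the moderator of the causal graph of Håkansson et al. We write $H_s=(A_1,Y_1,\dots,A_s,Y_s)$.

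**Identifying assumptions.**

1. **Consistency and stationarity:** $Y_s=Y(A_s)$, and no treatment is repeated.
2. **Latent independence:** Given $W=w$, the $Y(a)$ are independent, with *response probabilities* $M_a(y\mid w)$.
3. **Latent ignorability:** Given $H_{s-1}$, $W$ and $Y(\mathcal A)$, the treatment $A_s$ has law $\pi(\cdot\mid H_{s-1},W)$.
4. **Overlap:** $\sup \pi(a\mid h,w)/\pi(b\mid h,w)<\alpha$, where the supremum is over all $h$, $w$ and untried $a,b$.

We define the process for all $k$ steps, but a record contains only $H_T$. We say that $T$ trials *identify* a quantity within a class of models if every model in the class with the true law of $H_T$ gives that quantity its true value.

**Remark 1 (Assumptions in practice).** Within the overlap bound, the policy may depend arbitrarily on $W$ and the entire history. Propensities for different hidden values may differ by a factor of order $\alpha^2$ at every step. Real records also end at different times. If stopping depends only on the observed history, and continuation has positive probability before step $T$, the law of $H_T$ is the product of the observed transition probabilities. Our identification results then apply unchanged. We do not treat confounded stopping.

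## 4 Causal identification from short records

### 4.1 The depth of a set of treatments

Functions of $W$ are identified if they agree almost surely. Let

$$R_a=\operatorname{span}\{M_a(y\mid\cdot):y\in\mathcal Y\}.$$

These are the functions of $W$ that one trial of $a$ estimates without bias. The product of two function spaces means the span of pointwise products. For $D\subseteq\mathcal A$ and $|D|+j\le k$, define

$$
V_0(D)=\{\text{constants}\},\qquad V_j(D)=\bigcap_{a\notin D}R_a\cdot V_{j-1}(D\cup\{a\}). \tag{2}
$$

A function in $V_j(D)$ can be estimated without bias from $j$ trials outside $D$, however those trials are chosen. Since $1\in R_a$, these spaces increase with $j$. The *depth* of $S\subseteq\mathcal A$ is

$$
\ell(S)=\min\Big\{j:\ \prod_{a\in S}M_a(y_a\mid\cdot)\in V_j(\emptyset)\ \text{ for all }y\in\mathcal Y^S\Big\}. \tag{3}
$$

By induction, $V_{k-|D|}(D)=\prod_{a\notin D}R_a$, so $\ell(S)\le k$. The depth does not depend on the logging policy.

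**Proposition 1.**

(a) *If all $R_a$ are equal, then $\ell(S)\le|S|$. If in addition $W$ takes $m$ values, then $\ell(S)\le m-1$. If each $R_a$ contains every function of $W$, then $\ell(\mathcal A)\le1$.*

(b) *If $R_a\cap R_b$ contains only constants whenever $a\ne b$, then $\ell(\{a\})=k$ for every $a$ whose response depends on $W$.*

(c) *If $W$ takes two values and exactly $\kappa<k$ treatments have responses that do not depend on $W$, then $\ell(\mathcal A)=\kappa+1$.*

Proposition 1 is proven in Appendix A.1. In particular, every depth from $1$ to $k$ occurs.

### 4.2 Necessary and sufficient record lengths

Below the depth, identification fails under every policy with overlap.

**Theorem 1.** *Suppose Assumptions 1–4 hold and the response probabilities are bounded away from zero. If $T<\ell(S)$, there is a model with the same response probabilities and the same law of $H_T$, but a different law of $Y(S)$. Its policy and its joint law of $(W,H_k)$ can be taken to differ from the true ones by factors uniformly as close to one as desired.*

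The proof is in Appendix A.2. For the converse, the early trials must carry some information about $W$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in a model's response probabilities.

5. **$(L,j)$-learnability:** There is $\eta<1/(16\alpha^4)$ such that every $g\in\mathcal P_j$ has a predictor $\hat g$ with
$$\mathbb E\,|g(W)-\hat g(H_L)|\le\eta\,\mathbb E\,|g(W)|.$$

The required accuracy depends only on $\alpha$, and the predictors need not be known. Let $\mathcal C(\alpha,L,j)$ be the class of all models satisfying Assumptions 1–5, on any hidden space.

**Theorem 2.** *Let $k\ge5\alpha L$, let the true model satisfy Assumptions 1–4, and put $\ell=\ell(S)$ and $T=\min\{k,\ell+L+1\}$. Every model in $\mathcal C(\alpha,L,\ell+1)$ with the true law of $H_T$ has the true law of $Y(S)$.*

Assumptions 4 and 5 are strict inequalities, so they survive the perturbation in Theorem 1. Suppose then that $k\ge5\alpha L$ and that the true model lies in $\mathcal C(\alpha,L,\ell(S)+1)$, with response probabilities bounded away from zero. The smallest record length $T^*$ that identifies the law of $Y(S)$ within this class satisfies

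$$
\ell(S)\ \le\ T^*\ \le\ \ell(S)+L+1. \tag{4}
$$

Theorem 2 is proven in Appendix A.3. The idea is to take a statistic whose conditional mean, in the true model, does not depend on the treatments chosen. In a rival model its mean might be a function $g_a(W)$ of the first treatment $a$. Shifting the statistic by one trial shows that $a\mapsto g_a$ is approximately harmonic for the switching probabilities. Learnability bounds the error by a small multiple of the variation of $g_a$ across treatments. The maximum principle then forces that variation to vanish.

### 4.3 Learnability for latent types and continuous confounders

Let $\|\cdot\|$ be the Euclidean norm. Call a model *$\Delta$-informative* if, for all $w,w'$ and all histories of length less than $L$,

$$
\sum_{a\notin h}\pi(a\mid h,w)\,\|M_a(\cdot\mid w)-M_a(\cdot\mid w')\|^2\ \ge\ \Delta^2\operatorname{dist}(w,w')^2. \tag{5}
$$

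We use the discrete metric for finitely many types and the Euclidean metric otherwise. If every treatment separates $w$ from $w'$ by $\Delta\operatorname{dist}(w,w')$, then (5) holds under every policy. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Proposition 2.** *Consider a $\Delta$-informative model satisfying Assumptions 1–4.*

(a) *If $W$ takes finitely many values, each with probability at least $p_{\min}$, the model is $(L,j)$-learnable for every $j$ whenever*
$$L>4\Delta^{-2}\log(32\alpha^4/p_{\min}).$$

(b) *Suppose $W\in[0,1]^r$ has a density $f$ with $\sup f\le\beta\inf f$, and the response probabilities are affine in $W$. For $j\ge1$, the model is $(L,j)$-learnable whenever*
$$L\ge C\beta^2\alpha^8r^6j^4\Delta^{-4}.$$

The proof is in Appendix A.4. For separated types, the gap in (4) thus depends on neither $k$ nor the depth. For continuous confounders we obtain the following contrast.

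**Corollary 1.** *Under Assumptions 1–4, let $W$ be as in Proposition 2(b). Let outcomes be binary, with success probabilities $c_a+\langle\lambda_a,W\rangle$ bounded away from $0$ and $1$.*

(a) *Let $r=1$ and $|\lambda_a|\ge\Delta$ for all $a$. Put $L=\lceil C\beta^2\alpha^8\Delta^{-4}\rceil$ and assume $k\ge5\alpha L$. For $L+2\le T\le k$, records of $T$ trials identify the joint law of any $T$ potential outcomes within $\mathcal C(\alpha,L,2)$. This class contains all such models.*

(b) *If $r\ge2$ and the $\lambda_a$ are pairwise linearly independent, then $k-1$ trials do not identify $\Pr[Y(a)=1]$ for any $a$, even when the response probabilities are known.*

See Appendix A.5. Part (a) identifies the greedy score and the union-bound stopping rule of Håkansson et al. at every history shorter than $T$. Part (b) shows that their use of exhaustive searches cannot in general be avoided.

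The additive term in (4) is also unavoidable, even at depth one.

**Theorem 3.** *Let $0<\Delta\le1/2$ and $T\ge1$, let $k\ge4T$ be even, and let $\alpha>2e^{4\Delta T}/\Delta$. There are two models satisfying Assumptions 1–4 with the same law of $H_T$, in which some pair of potential outcomes has correlations $\Delta^2$ and $-\Delta^2$, respectively. Both have binary outcomes, two equally likely types and $\ell(\mathcal A)=1$. In both, every treatment separates the types by $\Delta$ in total variation.*

Theorem 3 is proven in Appendix A.6. For fixed $\Delta$, it matches the $\log\alpha$ dependence in Proposition 2(a).

## 5 Estimation and policy optimization

We now give a finite-sample guarantee for latent types of depth at most one. Let $\mathcal F(m,\alpha,B)$ be the class of models satisfying Assumptions 1–4 that have at most $m$ types, positive response probabilities, and functions $F_w(a,y)$ such that

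$$
|F_w|\le B,\qquad \sum_wF_w=1,\qquad \sum_yM_a(y\mid u)F_w(a,y)=\mathbb 1[u=w]\quad\text{for all }a,u,w. \tag{6}
$$

Such functions exist for some $B$ exactly when each treatment has linearly independent outcome distributions across types. The constant $B$ measures how well conditioned these distributions are.

**Theorem 4.** *Let $L=\lceil8B^2\log(8\alpha^3m)\rceil$ and $k\ge9\alpha L$. There is an estimator $\hat P$ of the law $P$ of $Y(\mathcal A)$, based on $n$ independent records of $L+2$ trials, with the following property. For every model in $\mathcal F(m,\alpha,B)$, with probability at least $1-\gamma$,*

$$
\operatorname{TV}(\hat P,P)\le\zeta:=C\alpha^4Bm^2k^2\sqrt{\frac{kdm\log(2m)+\log(1/\gamma)}{n}}.
$$

*On this event, fix $0<t\le1$ and solve the search problem under $\hat P$ at level $\delta+t$. Under $P$, the resulting policy uses at most $\mathrm{OPT}_\delta+4k\zeta/t$ trials in expectation, where $\mathrm{OPT}_\delta$ is the true optimum at level $\delta$. It stops with $\rho(h)>\delta+2t$ with probability at most $2\zeta/t$.*

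The proof is in Appendix A.7. The record length depends on neither $k$ nor $n$, and no lower bound on type frequencies is needed. The guarantee is statistical. We do not claim that the estimator or the policy can be computed in polynomial time.

## 6 Conclusion

Under overlap and learnability, and with sufficiently many treatments, the record length needed to remove time-invariant confounding is fixed up to an additive term by the response probabilities. Depending on the outcomes recorded, it can be independent of the number of treatments or equal to it.

Several questions remain open. For latent types, our bounds on the additive term scale as $\Delta^{-2}$ and roughly $\Delta^{-1}$. Theorem 1 concerns exact identification, and the ambiguity it constructs may be numerically small. Confounded stopping and efficient computation are not addressed.

## Broader impact

These results suggest that recording richer outcomes can substitute for following patients through more treatments. They depend on the hidden traits being stable and on outcomes being independent given those traits. Both conditions need clinical justification before a learned stopping rule is used in care.

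# Supplementary material

## A Proofs of theorems

We write $D+a$ for $D\cup\{a\}$.

### A.1 Proof of Proposition 1 (Depth)

(a) If $R_a=R$ for all $a$, then (2) gives $V_j(D)=R^j$. The products in (3) lie in $R^{|S|}$. The chain $R^0\subseteq R^1\subseteq\cdots$ is constant once two consecutive terms agree. With $m$ types it is therefore constant from $R^{m-1}$ onward. The last claim is immediate.

(b) We show by induction on $j$ that $V_j(D)$ contains only constants when $|D|+j\le k-1$. For $j\ge1$, the induction hypothesis gives $V_j(D)=\bigcap_{a\notin D}R_a$. At least two treatments lie outside $D$, so this intersection contains only constants.

(c) For an informative treatment, $R_a$ contains all functions of $W$. For an uninformative one, $R_a\cdot V_{j-1}(D+a)=V_{j-1}(D+a)$. By induction, $V_j(D)$ contains a nonconstant function exactly when $j$ exceeds the number of uninformative treatments outside $D$. ∎

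### A.2 Proof of Theorem 1 (Necessity of the depth)

Orthogonality is in $L^2(\mu)$, and $D(h)$ is the set of treatments in $h$. Since $T<\ell(S)$, some $\psi=\prod_{a\in S}M_a(y_a\mid\cdot)$ lies outside $V_T(\emptyset)$. Let $u_\emptyset\ne0$ be its component orthogonal to that space. This function is bounded, because $V_T(\emptyset)$ is a finite-dimensional space of bounded functions.

We construct bounded functions $u_h\perp V_{T-|h|}(D(h))$ for all $|h|\le T$. Suppose $u_h$ is given and $|h|<T$. For $a\notin h$, put
$$X_a=R_a\cdot V_{T-|h|-1}(D(h)+a).$$
In the finite-dimensional space spanned by $u_h$ and the $X_a$, we have $(\bigcap_aX_a)^\perp=\sum_aX_a^\perp$. Hence $u_h=\sum_au_{h,a}$ for bounded functions $u_{h,a}\perp X_a$. Define
$$u_{(h,a,y)}=u_{h,a}\,M_a(y\mid\cdot).$$
By the definition of $X_a$, this function has the required orthogonality.

Let $v_h(w)=\Pr[H_{|h|}=h\mid W=w]$ and $v_{h,a}=v_h\,\pi(a\mid h,\cdot)$. These are bounded away from zero. For small $t>0$, define

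$$
d\mu'=(1+tu_\emptyset)\,d\mu,\qquad \pi'(a\mid h,\cdot)=\frac{v_{h,a}+tu_{h,a}}{v_h+tu_h}\quad(|h|<T).
$$

Keep $M$ unchanged, and keep $\pi$ at later steps. Every $u_h$ is orthogonal to the constants, so $\mu'$ is a probability measure. The new propensities are positive and sum to one.

By induction on $|h|\le T$, the new joint density of $(W,h)$ with respect to $\mu$ is $v_h+tu_h$. Since $\int u_h\,d\mu=0$, the law of $H_T$ is unchanged. However, $\Pr[Y(S)=y]$ changes by
$$t\int u_\emptyset\psi\,d\mu=t\int u_\emptyset^2\,d\mu>0.$$
All relative changes tend to zero uniformly as $t\to0$. ∎

### A.3 Proof of Theorem 2 (Identification)

For $D\subseteq\mathcal A$, let $B_1,B_2,\dots$ be the treatments outside $D$ that are tried after step $L$, in order.

**Lemma S1 (Maximum principle).** *Consider a model in $\mathcal C(\alpha,L,j)$, with $k\ge5\alpha L$.*

(a) *Let $L+|D|+2\le k$ and $g_a\in\mathcal P_j$ for $a\notin D$. If*
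$$\mathbb E[g_{B_2}(W)-g_{B_1}(W)\mid H_L,B_1]=0,$$
*then all the $g_a$ are equal.*

(b) *Fix a treatment $a$ and $g\in\mathcal P_j$. If $\mathbb E[g(W)\mid H_L=h,A_{L+1}=a]=0$ for every possible $h$ not containing $a$, then $g=0$.*

*Proof.* We first record two consequences of overlap. Given $W$, two fixed treatments are both untried after $L$ steps with probability at least
$$1-\frac{2\alpha L}{k-L}\ge\frac12. \tag{S1}$$

Next, fix a possible history $H_L=h$. Let $\mathcal N$ be the set of untried treatments outside $D$, and put $q=|\mathcal N|$. Sum the overlap inequality over all intervening trials in $D$. This shows that, given $(h,W)$, the probabilities of the values of $B_1$ are within a factor $\alpha$ of each other. They therefore lie in $[1/(\alpha q),\alpha/q]$. Likewise, given $(h,B_1,W)$, those of $B_2$ lie in $[1/(\alpha(q-1)),\alpha/(q-1)]$. By Bayes' rule, conditioning on $B_1$ multiplies the law of $W$ given $h$ by a density of at most $\alpha^2$.

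(a) Subtracting the average of the $g_a$ preserves the hypothesis, so assume $\sum_{a\notin D}g_a=0$. Take predictors $\hat g_a$ from Assumption 5. For $a,b\in\mathcal N$, put
$$
e_a=\mathbb E\big[|g_a(W)-\hat g_a(h)|\ \big|\ h\big],\qquad e(h)=\sum_{a\in\mathcal N}e_a,
$$
$$
x_b=\mathbb E[g_b(W)\mid h,B_1=b],\qquad Q(b,a)=\Pr[B_2=a\mid h,B_1=b].
$$
The density bound gives $|x_a-\hat g_a(h)|\le\alpha^2e_a$. Hence
$$
\mathbb E\big[|g_a-x_a|\ \big|\ h\big]\le2\alpha^2e_a,\qquad \mathbb E\big[|g_a-x_a|\ \big|\ h,B_1=b\big]\le2\alpha^2e_a. \tag{S2}
$$
By hypothesis, $x_b=\mathbb E[g_{B_2}(W)\mid h,B_1=b]$. Therefore
$$
\Big|\sum_aQ(b,a)(x_b-x_a)\Big|
=\Big|\sum_a\mathbb E\big[\mathbb 1[B_2=a](g_a-x_a)\ \big|\ h,B_1=b\big]\Big|
\le\frac{2\alpha^3e(h)}{q-1}. \tag{S3}
$$

Let $b^+$ and $b^-$ maximize and minimize $x$ over $\mathcal N$, and put $o=x_{b^+}-x_{b^-}$. In the two sums below, every term is nonnegative and the diagonal terms vanish. The lower bound on $Q$ thus gives
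$$
\sum_aQ(b^+,a)(x_{b^+}-x_a)+\sum_aQ(b^-,a)(x_a-x_{b^-})\ge\frac{qo}{\alpha(q-1)}.
$$
With (S3), this yields $qo\le4\alpha^4e(h)$. The triangle inequality and (S2) now give
$$
\sum_{a,b\in\mathcal N}\mathbb E\big[|g_a-g_b|\ \big|\ h\big]\le q^2o+4\alpha^2q\,e(h)\le8\alpha^4q\,e(h). \tag{S4}
$$

Put $N=\sum_{a,b\notin D}\mathbb E|g_a-g_b|$ and average (S4) over $h$. By (S1), the left side averages to at least $N/2$. On the right, $q\le k-|D|$. Learnability and the centering of the $g_a$ give
$$
\mathbb E\,e(H_L)\le\eta\sum_{a\notin D}\mathbb E|g_a|\le\frac{\eta N}{k-|D|}.
$$
Thus $N/2\le8\alpha^4\eta N$. Since $\eta<1/(16\alpha^4)$, we conclude that $N=0$.

(b) Take $D=\emptyset$. For $h$ not containing $a$, the hypothesis and the density bound give $|\hat g(h)|\le\alpha^2\,\mathbb E[|g-\hat g(h)|\mid h]$. Hence
$$\mathbb E[|g|\mid h]\le2\alpha^2\,\mathbb E[|g-\hat g(h)|\mid h].$$
Averaging over these histories and using (S1) gives $\frac12\mathbb E|g|\le2\alpha^2\eta\,\mathbb E|g|$. So $g=0$. ∎

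**Invariant statistics.** A *$j$-step statistic avoiding $D$* is a function $F$ of $j$ treatment–outcome pairs whose treatments are distinct and outside $D$. A $0$-step statistic is a constant. We call it invariant, with that constant as its mean.

For $j\ge1$, we call $F$ *invariant with mean $\phi$* if two conditions hold. First, each section $F(a,y,\cdot)$, viewed as a statistic avoiding $D+a$, is invariant with some mean $\phi_{a,y}$. Second,
$$
g_a:=\sum_yM_a(y\mid\cdot)\,\phi_{a,y}\quad\text{equals }\phi\text{ for every }a\notin D. \tag{S5}
$$
By (2), the possible means are exactly the elements of $V_j(D)$, and they lie in $\mathcal P_j$.

Given $W$, the past, and the choice of a new treatment $a$, the next outcome has law $M_a(\cdot\mid W)$ by Assumptions 1–3. Induction on $j$ gives the following property.

> **(U)** Apply $F$ to the next $j$ trials outside $D$ after a stopping time at which at least $j$ such trials remain. Condition on $W$, on the past, and on the first of these treatments being $a$. If the sections of $F$ are invariant, its conditional mean is $g_a(W)$. If $F$ is invariant, its conditional mean is $\phi(W)$.

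The induction uses that $a$ is never repeated, so later trials outside $D$ are also outside $D+a$.

**Proof of Theorem 2.** If $T=k$, each record contains $Y(\mathcal A)$ and there is nothing to prove. Assume $T=\ell+L+1\le k$. Let primes denote a model in $\mathcal C(\alpha,L,\ell+1)$ with the true law of $H_T$.

*Step 1: if $|D|+j\le\ell$, every $j$-step statistic avoiding $D$ that is invariant for $M$ is also invariant for $M'$.*

We use induction on $j$. The case $j=0$ is trivial. Let $j\ge1$, and let $F$ be invariant for $M$ with mean $\phi$. Its sections are invariant for $M'$ by the induction hypothesis. Define $g'_a\in\mathcal P'_j$ from their means as in (S5).

Let $F^{(1)}$ be $F$ applied to the trials of $B_1,\dots,B_j$. Let $F^{(2)}$ be $F$ applied to those of $B_2,\dots,B_{j+1}$. These trials are complete by step $L+|D|+j+1\le T$, so both statistics are functions of the record.

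In the true model, (U) shows that both have conditional mean $\phi(W)$ given $(H_L,B_1,W)$. Thus
$$\mathbb E[F^{(2)}-F^{(1)}\mid H_L,B_1]=0.$$
This is a property of the law of $H_T$, so it also holds in the primed model. There, (U) turns it into
$$\mathbb E'[g'_{B_2}(W')-g'_{B_1}(W')\mid H_L,B_1]=0.$$
By Lemma S1(a), all $g'_a$ coincide. Hence $F$ is invariant for $M'$.

*Step 2: these statistics have the same causal meaning in both models.*

Fix $y\in\mathcal Y^S$. For $I\subseteq S$, put $\psi_I=\prod_{a\in I}M_a(y_a\mid\cdot)$, and define $\psi'_I$ similarly. Each $\psi_I$ is a sum of products of the form (3), so it lies in $V_\ell(\emptyset)$. Choose an invariant $\ell$-step statistic $F_I$ with mean $\psi_I$, taking $F_\emptyset=1$. By Step 1, it is invariant for $M'$, with some mean $\phi'_I\in\mathcal P'_\ell$.

We show that $\phi'_I=\psi'_I$ by induction on $|I|$. The claim holds for $I=\emptyset$. For $a\in S\setminus I$, consider
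$$
X=\mathbb 1[Y_{L+1}=y_a]\,F_I(\text{trials }L+2,\dots,L+\ell+1)-F_{I+a}(\text{trials }L+1,\dots,L+\ell).
$$
Given $(H_L,A_{L+1}=a,W)$, its true mean is $M_a(y_a\mid W)\psi_I(W)-\psi_{I+a}(W)=0$. Its corresponding mean in the primed model is
$$g=M'_a(y_a\mid\cdot)\,\phi'_I-\phi'_{I+a}\in\mathcal P'_{\ell+1}.$$
The laws of $H_T$ agree, so $\mathbb E'[g(W')\mid H_L,A_{L+1}=a]=0$. Lemma S1(b) gives $g=0$, which completes the induction.

Finally, apply $F_S$ to the first $\ell$ trials. Then
$$\Pr[Y(S)=y]=\mathbb E F_S=\mathbb E'F_S=\Pr{}'[Y(S)=y].\qquad∎$$

### A.4 Proof of Proposition 2 (Learnability)

(a) For probability vectors $p,p'$,
$$
\sum_y\sqrt{p(y)p'(y)}\le\sqrt{1-\operatorname{TV}(p,p')^2}\le1-\tfrac14\|p-p'\|^2. \tag{S6}
$$
Let $\hat W$ maximize $\prod_{s\le L}M_{A_s}(Y_s\mid w)$ over $w$. For $u\ne w$, iterating (5) and (S6) gives
$$
\mathbb E\Bigg[\prod_{s\le L}\sqrt{\frac{M_{A_s}(Y_s\mid u)}{M_{A_s}(Y_s\mid w)}}\ \Bigg|\ W=w\Bigg]\le\tau:=e^{-L\Delta^2/4}.
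$$
By Markov's inequality, $\Pr[\hat W=u\mid W=w]\le\tau$. There are at most $1/p_{\min}$ types. So for any function $g$,
$$
\mathbb E|g(W)-g(\hat W)|\le\tau\sum_{u,w}\mu(w)\big(|g(w)|+|g(u)|\big)\le\frac{2\tau}{p_{\min}}\,\mathbb E|g(W)|.
$$
The condition on $L$ makes $2\tau/p_{\min}<1/(16\alpha^4)$.

(b) Write $M_a(\cdot\mid w)=c_a+\Lambda_aw$. Each column of $\Lambda_a$ is a difference of two probability vectors, so it has norm at most $\sqrt2$. Let $\mathbf 1_y$ be the indicator vector of outcome $y$. Let $\hat W$ minimize $\sum_{s\le L}\|\mathbf 1_{Y_s}-M_{A_s}(\cdot\mid w)\|^2$ over the cube. Put $u=\hat W-W$ and
$$
Z=\sum_{s\le L}\Lambda_{A_s}^\top\big(\mathbf 1_{Y_s}-M_{A_s}(\cdot\mid W)\big),\qquad
G=\sum_{s\le L}\Big(\Lambda_{A_s}^\top\Lambda_{A_s}-\mathbb E[\Lambda_{A_s}^\top\Lambda_{A_s}\mid H_{s-1},W]\Big).
$$
Optimality gives $\sum_s\|\Lambda_{A_s}u\|^2\le2\langle Z,u\rangle$. Together with (5), this implies
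$$L\Delta^2\|u\|^2\le2\langle Z,u\rangle-u^\top Gu.$$
Since $|u_i|\le\min\{1,\|u\|\}$, we obtain
$$\|u\|\le\frac{2\sum_i|Z_i|+\sum_{i,i'}|G_{ii'}|}{L\Delta^2}.$$
Given $W$, each entry of $Z$ and $G$ is a martingale with increments bounded by $4$. The Azuma–Hoeffding and Minkowski inequalities give, for integers $t\ge1$,
$$
\mathbb E[\|u\|^t\mid W]\le\Big(\frac{Cr^2\sqrt t}{\Delta^2\sqrt L}\Big)^t. \tag{S7}
$$

Hille, Szegő and Tamarkin (1937) proved that every univariate polynomial $p$ of degree at most $j$ satisfies $\int_0^1|p'|\le Cj^2\int_0^1|p|$. Every $g\in\mathcal P_j$ is a polynomial of degree at most $j$ on the cube. By Fubini's theorem, $\int|\partial^\nu g|\le(Cj^2)^{|\nu|}\int|g|$ for every multi-index $\nu$.

Expand $g(W+u)$ in its finite Taylor series. Using (S7) and $\sum_{|\nu|=t}1/\nu!=r^t/t!$, we find
$$
\mathbb E|g(\hat W)-g(W)|\le\beta\,\mathbb E|g(W)|\sum_{t\ge1}\frac{x^tt^{t/2}}{t!},\qquad x=\frac{Cr^3j^2}{\Delta^2\sqrt L}.
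$$
Since $t!\ge t^{t/2}$, the sum is at most $2x$ when $x\le1/2$. The stated bound on $L$ makes $2\beta x<1/(16\alpha^4)$. ∎

### A.5 Proof of Corollary 1 (Binary factor models)

(a) Every $R_a$ equals $\operatorname{span}\{1,W\}$, so $\ell(\{a\})=1$. Condition (5) holds under every policy, and Proposition 2(b) places the model in $\mathcal C(\alpha,L,2)$.

Consider any model in this class with the same law of $H_T$. Step 2 of Appendix A.3 gives one-step statistics $F_{a,y}$ that are invariant in both models, with means $M_a(y\mid\cdot)$ and $M'_a(y\mid\cdot)$ respectively. For distinct $a_1,\dots,a_T$, successive conditioning gives, in each model,
$$
\mathbb E\prod_{s=1}^TF_{a_s,y_s}(A_s,Y_s)=\Pr[Y(a_1)=y_1,\dots,Y(a_T)=y_T].
$$
The left side depends only on the law of $H_T$.

(b) For $a\ne b$, the functions $1$, $\langle\lambda_a,W\rangle$ and $\langle\lambda_b,W\rangle$ are linearly independent. So $R_a\cap R_b$ contains only constants. Apply Proposition 1(b) and Theorem 1. ∎

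### A.6 Proof of Theorem 3 (Necessity of additional trials)

Let types and outcomes take values in $\{-1,1\}$, with equally likely types. Split the treatments into two equal groups, labeled by signs $\sigma_a=\pm1$. Define
$$M_a(y\mid w)=\tfrac12(1+\Delta wy),\qquad M'_a(y\mid w)=M_a(y\mid\sigma_aw).$$
Both models have depth one and separation $\Delta$. Outcomes from different groups have correlation $\Delta^2$ in the first model and $-\Delta^2$ in the second.

We define the first model's policy recursively. Write $v_w(h)=\Pr[W=w,H_{|h|}=h]$. The first treatment is uniform. For $1\le|h|<T$, a patient of type $w$ switches groups with probability
$$\Delta\,\frac{\min\{v_1(h),v_{-1}(h)\}}{v_w(h)}.$$
The next treatment is uniform among the untried ones in the chosen group. After step $T$, it is uniform among all untried treatments. By construction, a switch carries equal probability mass from the two types.

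In the second model, the first treatment is also uniform. Afterwards, let $\pi'(\cdot\mid h,w)=\pi(\cdot\mid h,\sigma(h)w)$, where $\sigma(h)$ is the sign of the last treatment in $h$. We claim that
$$v'_w(h)=v_{\sigma(h)w}(h)\qquad\text{for }1\le|h|\le T.$$
This holds after one trial, and it is preserved by a trial within the same group. At a switch the two types have equal mass, so their labels can be exchanged before the outcome is drawn. The claim follows by induction. Summing over $w$ shows that the laws of $H_T$ agree.

It remains to check overlap. Let $\chi(h)=\max_wv_w(h)/\min_wv_w(h)$. Staying in a group multiplies $\chi$ by at most $1/(1-\Delta)$, and switching resets it to one. An outcome multiplies it by at most $(1+\Delta)/(1-\Delta)$. For $\Delta\le1/2$, this gives $\chi(h)\le e^{4\Delta|h|}$.

During the first $T$ steps, each group is therefore chosen with probability at least $\Delta e^{-4\Delta T}$. Each group also has between $k/4$ and $k/2$ untried treatments. Propensity ratios are thus at most $2e^{4\Delta T}/\Delta<\alpha$ in both models. ∎

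### A.7 Proof of Theorem 4 (Estimation and policy optimization)

**The estimator.** For a model in $\mathcal F(m,\alpha,B)$ and one of its types $u$, let $E_u$ be the event that $u$ strictly maximizes the outcome likelihood of the first $L$ trials under that model. Let $\mathcal E$ consist of the events $\{(A_1,Y_1)\in G\}$ and
$$
E_u\cap\{b,b'\notin H_L,\ A_{L+1}=b,\ Y_{L+1}\in J,\ (A_{L+2},Y_{L+2})\in G\}.
$$
Here the model, the type $u$, the treatments $b,b'$ (possibly equal), and the sets $J\subseteq\mathcal Y$ and $G\subseteq\mathcal A\times\mathcal Y$ are arbitrary.

Each $E_u$ is an intersection of at most $m-1$ halfspaces in the $kd$ treatment–outcome counts. The remaining choices number $e^{O(kd)}$. By Sauer's lemma, $\mathcal E$ has VC dimension $O(kdm\log(2m))$. For a class of VC dimension $v$, empirical and true probabilities differ uniformly by at most $C\sqrt{(v+\log(1/\gamma))/n}$ with probability at least $1-\gamma$ (Talagrand, 1994).

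Choose a model in $\mathcal F(m,\alpha,B)$ whose largest deviation from the empirical probabilities over $\mathcal E$ is within $1/n$ of the infimum. Denote it by primes, and let $\hat P$ be its law of $Y(\mathcal A)$. With probability at least $1-\gamma$, the fitted and true probabilities of every event in $\mathcal E$ differ by at most
$$\xi=C\sqrt{\frac{kdm\log(2m)+\log(1/\gamma)}{n}}.$$
Work on this event. If a signed measure assigns every set absolute mass at most $\xi$, it integrates a function bounded by $B$ to at most $2B\xi$ in absolute value. We use this repeatedly.

**Classification in the fitted model.** From now on, $E_u$ refers to the fitted model. By (6), every treatment separates its types by at least $1/(2B)$ in total variation. The first inequality in (S6) and the argument of Appendix A.4(a) give
$$\Pr{}'[E_u\mid W'=v]\le\tau\quad(v\ne u),\qquad \Pr{}'[E_u\mid W'=u]\ge1-m\tau,$$
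where $\tau=e^{-L/(8B^2)}$ satisfies $m\tau\le1/(8\alpha^3)$. Put $q=k-L\ge8\alpha L$. A union bound gives, for any $b,b'$,
$$\Pr{}'[E_u,\ b,b'\notin H_L\mid W'=u]\ge1-m\tau-2\alpha L/q\ge\tfrac12. \tag{S8}$$

**Approximate invariance.** Take the functions $F_w$ of the true model, and put
$$g_w(a,u)=\sum_yM'_a(y\mid u)F_w(a,y).$$
Fix $w$. Let $o_u=\max_ag_w(a,u)-\min_ag_w(a,u)$ and $\Omega=\max_u\mu'(u)o_u$. Choose $u$ attaining $\Omega$, and treatments $b^+,b^-$ attaining the maximum and minimum in $o_u$. Let $I^\pm$ be the indicator of $E_u\cap\{b^+,b^-\notin H_L,\ A_{L+1}=b^\pm\}$.

The statistic
$$(I^+-I^-)\big(F_w(A_{L+1},Y_{L+1})-F_w(A_{L+2},Y_{L+2})\big)$$
has true mean zero. Its fitted mean is therefore at most $8B\xi$. By (S8) and overlap, type $u$ contributes at least
$$
\mu'(u)\cdot\frac12\cdot\frac1{\alpha q}\cdot\frac{q\,o_u}{\alpha(q-1)}\ge\frac{\Omega}{2\alpha^2q}.
$$
Here we summed the gaps to the maximum and to the minimum over the $q$ untried treatments, as in Lemma S1. The other types contribute at most $2\alpha m\tau\Omega/q\le\Omega/(4\alpha^2q)$ in absolute value. Hence
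$$\Omega\le32\alpha^2kB\xi. \tag{S9}$$

**Response probabilities.** Put $\phi_w(u)=g_w(1,u)$, so that $\sum_w\phi_w(u)=1$. Fix $w$, $a$ and $J\subseteq\mathcal Y$, and define
$$c_u=\big(M'_a(J\mid u)-M_a(J\mid w)\big)\phi_w(u).$$
Choose $u$ attaining $K=\max_u\mu'(u)|c_u|$. The statistic
$$\mathbb 1[E_u,\ A_{L+1}=a]\,\big(\mathbb 1[Y_{L+1}\in J]-M_a(J\mid w)\big)\,F_w(A_{L+2},Y_{L+2})$$
has true mean zero, so its fitted mean is at most $4B\xi$ in absolute value.

Replacing its last factor by $\phi_w(W')$ changes the fitted mean by at most $\alpha(1+m\tau)\Omega/q\le2\alpha\Omega/q$. After this replacement, the mean is
$$\sum_v\Pr{}'[W'=v,\ E_u,\ A_{L+1}=a]\,c_v.$$
Its absolute value is at least $K/(2\alpha q)-\alpha m\tau K/q\ge K/(4\alpha q)$. With (S9), this gives $K\le272\alpha^4kB\xi$. Since $J$ was arbitrary,
$$
\mu'(u)\,|\phi_w(u)|\operatorname{TV}\big(M'_a(\cdot\mid u),M_a(\cdot\mid w)\big)\le272\alpha^4kB\xi\quad\text{for all }a,u,w. \tag{S10}
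$$

**The joint law.** We have $\mu(w)=\mathbb EF_w(A_1,Y_1)$. By (S9), the quantity $z_w=\sum_u\mu'(u)\phi_w(u)-\mu(w)$ therefore satisfies
$$|z_w|\le2B\xi+32\alpha^2mkB\xi.$$
Let $P_w$ and $P'_u$ be the product laws of $Y(\mathcal A)$ given the type. Using $\sum_w\phi_w(u)=1$,
$$\hat P-P=\sum_{u,w}\mu'(u)\phi_w(u)\,(P'_u-P_w)+\sum_wz_wP_w.$$
The total variation between product laws is at most the sum of the coordinate distances. Thus (S10) gives $\operatorname{TV}(\hat P,P)\le C\alpha^4Bm^2k^2\xi$, which is the first claim.

**The search policy.** The stopping histories of a deterministic search policy partition $\mathcal Y^k$. For such a history $h$, let $h^+$ be the part of its cell where the event in (1) occurs, and let $h^-$ be the rest. Let $\hat\rho$ be the criterion under $\hat P$. Then
$$\hat P(h)\big(\hat\rho(h)-\rho(h)\big)=(1-\rho(h))\,(\hat P-P)(h^+)-\rho(h)\,(\hat P-P)(h^-).$$
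Summing absolute values gives $\sum_h\hat P(h)|\hat\rho(h)-\rho(h)|\le2\zeta$. By symmetry, the same holds with $P(h)$ in place of $\hat P(h)$. So under either law, the stopping histories with $|\hat\rho-\rho|>t$ have mass at most $2\zeta/t$. Applied to the learned policy, this proves the claim about its constraint.

Now take a true optimal policy, and extend it to try all treatments wherever it stops with $|\hat\rho-\rho|>t$. The result is feasible under $\hat P$ at level $\delta+t$. Its expected length under $\hat P$ is at most $\mathrm{OPT}_\delta+k\zeta+2k\zeta/t$. The learned policy is no slower under $\hat P$, and returning to $P$ adds at most $k\zeta$. Since $t\le1$, its true expected length is at most $\mathrm{OPT}_\delta+4k\zeta/t$. ∎
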